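\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}\,}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wick}[1]{\,{:}#1{:}\,}

\title{A conditional reduction principle for functionals of isotropic vector random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study integrals of non-linear functions of isotropic Gaussian vector fields over growing convex windows in $\R^d$, $d\ge2$. No form is prescribed for the spectrum. We assume that the function is a polynomial or the covariances lie in some $L_p$, and that the squared normalization dominates the variance and is almost increasing after division by the volume. We prove that such functionals are asymptotically normal conditionally on the lowest frequencies of the field. For independent components, all other frequencies enter the limit laws through new Gaussian fields, and only linearly. In this case we determine which spectra the new fields can have, and give a necessary and sufficient condition for asymptotic normality. The results are applied to vectors that mix Cauchy and Bessel components and to Fisher--Snedecor fields. We also show that, for convex windows, the spectral central limit theorem of Maini and Nourdin extends to every odd Hermite rank $\kappa\ge3$, except for $\kappa=3$ in the plane, where the extension is false.
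\end{abstract}

\section{Introduction}

The volume of an excursion set of a $\chi^2$, Student or Fisher--Snedecor field is the integral of a function $G$ of a Gaussian vector field $\eta=(\eta_1,\dots,\eta_m)$. Its fluctuations on large windows depend on the memory of the components. For weakly dependent fields they are normal (Breuer and Major 1983). For regularly varying covariances with sufficiently slow decay, the reduction principle replaces $G$ by its leading Hermite terms. These converge to multiple Wiener--It\^o integrals of the same order (Taqqu 1975, 1979; Dobrushin and Major 1979). Vector versions are due to Arcones (1994), Leonenko and Olenko (2014) and Major (2019).

Olenko and Omari (2018) allowed the components to have different long-range behaviours, and later added weakly dependent components (Olenko and Omari 2020). The first of these papers also reports simulations with Cauchy components, whose covariances decay monotonically, and, separately, with Bessel components, whose covariances oscillate. The two models gave different distributions for the same rate of decay. This suggests a question. \emph{What becomes of the reduction principle when both kinds of component occur in one vector or, more generally, when the isotropic spectra of the components are arbitrary?}

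Much has been learned about oscillating covariances. Olenko (2013) studied weighted functionals of cyclical fields. Maini and Nourdin (2024) proved a central limit theorem (CLT) for scalar isotropic fields with little spectral mass near the origin; odd Hermite ranks $\kappa\ge3$ are excluded from it. Grotto (2026) settled the third chaos for monochromatic waves. Gass, Peccati and Stecconi (2026) showed that quadratic functionals of these waves converge to a fractional Gaussian field, which they represented by a noise on straight lines. Gass (2025) gave spectral criteria for the variances in the vector case. He noted that a spectral condition unifying the central and non-central regimes was missing. In an abstract setting, Herry, Malicet and Poly (2024) proved that limits of Gaussian polynomials of bounded degree are again Gaussian polynomials. In their proof, asymptotically normal factors become new Gaussian variables.

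Our main result, Theorem~\ref{main}, says that isotropy in dimension $d\ge2$ severely restricts this mechanism. On a convex window of size $r$, the functional is nearly normal given the frequencies below $A/r$. The error tends to zero as $A\to\infty$, uniformly in $r$. We need $G$ to be a polynomial or the covariances to lie in some $L_p$, and we need a mild regularity of the normalization (Assumptions~\ref{a1} and~\ref{a2}). The components may be correlated, and neither spectral densities nor regular variation are required. The statement is false for $d=1$ and for anisotropic fields.

For independent components we deduce a reduction principle: each Wick monomial in the remaining frequencies can be replaced by an independent Gaussian field with the same covariance. This gives the form of all limit laws, and a spectral criterion for the CLT when the standard deviation satisfies Assumption~\ref{a2}. For mixed Cauchy--Bessel vectors the long-range limits are explicit. They can be non-Gaussian and yet lie in a chaos of order smaller than the Hermite rank.

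The link between contractions of Wiener--It\^o kernels and conditioned random walks goes back to Marinucci and Peccati (2008). Grotto, Maini and Todino (2024) used walks with uniformly directed steps to study variances for random waves. The new ingredient here is Lemma~\ref{polygon}, an anti-concentration inequality for such walks which is uniform in the number and lengths of the steps.

Section~\ref{s2} fixes the notation, and Section~\ref{s3} contains the assumptions and four lemmas. The main results are proved in Section~\ref{s4}. Section~\ref{s5} treats Cauchy--Bessel vectors, Fisher--Snedecor fields and odd Hermite ranks.

\section{Preliminaries}\label{s2}

Throughout, $d\ge2$, $U_t=\{z\in\R^d:\|z\|\le t\}$, and $\chi(\cdot)$ is an indicator. The letters $c,C$ denote positive constants that do not depend on $r$. For $w\in\{0,1,\dots\}^m$ we use the multi-index notation $|w|$, $w!$, $\binom wu$, $x^w$, and $e_j$ is the $j$th unit multi-index.

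Let $\eta(x)$, $x\in\R^d$, be a measurable, mean square continuous, zero-mean Gaussian field in $\R^m$ with
\[
\E\,\eta_i(x)\eta_j(y)=B_{ij}(\|x-y\|),\qquad B_{ij}(0)=\delta_{ij}.
\]
Let $G(x)=\sum_w g_w\prod_jH_{w_j}(x_j)$ be square integrable with respect to the standard Gaussian measure, so that $\sum_w g_w^2w!<\infty$. Let $\Delta$ be a bounded convex set with the origin in its interior, and $\Delta(r)=r\Delta$. We study
\[
K_r=\int_{\Delta(r)}\big(G(\eta(x))-g_0\big)\,dx,\qquad r\ge1 .
\]

Put $\K(z)=\int_\Delta e^{i\langle z,x\rangle}dx$, and fix $\delta\in(0,1)$ such that $|\K|\ge|\Delta|/2$ on $U_{2\delta}$. Brandolini, Hofmann and Iosevich (2003) proved that every convex body satisfies
\begin{equation}\label{bhi}
\int_{S^{d-1}}|\K(\rho\theta)|^2d\theta\le C\rho^{-d-1}.
\end{equation}
Let $R(\|x\|)$ be the covariance of $G(\eta)$, and $\varrho$ its spectral measure, which is rotation invariant. Then
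\begin{equation}\label{var}
\Var K_r=r^{2d}\int|\K(rz)|^2\varrho(dz)=r^d\int_0^\infty R(\rho)\rho^{d-1}\psi(\rho/r)\,d\rho ,
\end{equation}
where $\psi(t)=\int_{S^{d-1}}|\Delta\cap(\Delta+t\theta)|\,d\theta$ has compact support and, by convexity, is non-increasing.

Let $\mu$ be the trace of the matrix spectral measure of $\eta$. The density of that matrix measure with respect to $\mu$ is real, symmetric and radial. Denote its non-negative square root by $(\sigma_{jl})$. We may assume that
\[
\eta_j(x)=\sum_{l=1}^m\int e^{i\langle\lambda,x\rangle}\sigma_{jl}(\|\lambda\|)\,W_l(d\lambda),
\]
where the $W_l$ are independent Hermitian Gaussian random measures with control measure $\mu$. Regard them as one random measure $W$ on $\R^d\times\{1,\dots,m\}$, with multiple integrals $I_n$. These are understood in the isonormal sense (Nourdin and Peccati 2012), so atoms are allowed. Suppressing the discrete variables, we have
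\begin{equation}\label{chaos}
K_r=\sum_{n\ge1}I_n\big(r^dc_n\K(r(\lambda_1+\dots+\lambda_n))\big),\qquad
\varrho(D)=\sum_{n\ge1}n!\int c_n^2\,\chi(\lambda_1+\dots+\lambda_n\in D)\,d\mu^{\otimes n}.
\end{equation}
Here $c_n$ is a symmetrized linear combination of products of the $\sigma_{jl}(\|\lambda_i\|)$. In particular, \emph{it does not depend on the directions of the $\lambda_i$}.

For independent components, $\mu_j$ is the spectral measure of $\eta_j$ and $B^w=\prod_jB_{jj}^{w_j}$. We write $\mu^{\otimes w}$ and $\mu^{*w}$ for the product and the convolution in which $\mu_j$ occurs $w_j$ times.

Let $Z_1,\dots,Z_m,Y$ be independent homogeneous Gaussian fields, possibly generalized, with spectral measures $\tau_1,\dots,\tau_m,\nu$. By
\[
\int_\Delta\wick{Z^u(x)}Y(x)\,dx
\]
we mean the multiple integral of the kernel $\K(\lambda_1+\dots+\lambda_{|u|}+z)$ in which $u_j$ variables are integrated against the random spectral measure of $Z_j$, and $z$ against that of $Y$. Its variance is $u!\int|\K|^2d\tau^{\otimes u}d\nu$, which is required to be finite. If $Y$ is replaced by $1$, we take $z=0$. For finite spectral measures this is the ordinary integral of a Wick product.

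\begin{definition}
Let $S_{h,\theta}$ be the $(d-1)$-dimensional Lebesgue measure on $\{z:\langle z,\theta\rangle=h\}$. A \emph{hyperplane measure} is a measure
\[
\nu=\int_{[0,\infty)}\int_{S^{d-1}}S_{h,\theta}\,d\theta\,\varpi(dh),
\]
where $\varpi$ is a measure with $\varpi([0,t])\le Ct$ for $t\ge1$.
\end{definition}

Since $\nu(U_t)=c\int(t^2-h^2)_+^{(d-1)/2}\varpi(dh)$, the bound on $\varpi$ is equivalent to $\nu(U_t)=O(t^d)$, $t\to\infty$. The choice $\varpi=\delta_0$ gives the covariance $c\|x\|^{1-d}$, that is, the field of Gass, Peccati and Stecconi (2026). Lebesgue measure $\varpi$ gives white noise.

\section{Assumptions and auxiliary results}\label{s3}

\begin{assumption}\label{a1}
For some integer $p\ge1$, either $G$ is a polynomial of degree at most $p$, or all the functions $B_{ij}(\|\cdot\|)$ belong to $L_p(\R^d)$.
\end{assumption}

\begin{assumption}\label{a2}
The normalization $a_r>0$ satisfies
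\[
\Var K_r\le Ca_r^2\quad\text{and}\quad a_s^2/s^d\le Ca_r^2/r^d,\qquad 1\le s\le r.
\]
\end{assumption}

\begin{remark}
The second inequality implies $r^d\le Ca_r^2$. It holds for $a_r^2=r^d$, for $r^d\log(1+r)$, and for $r^\beta L(r)$ with $\beta>d$ and $L$ positive, continuous and slowly varying. By \eqref{var}, one can take $a_r^2=\Var K_r$ whenever $G$ is non-constant and $R\ge0$. This covers Fisher--Snedecor fields with any independent isotropic components. Finally, Assumption~\ref{a2} always holds for
\begin{equation}\label{canon}
a_r^2=r^d\Big(1+\sup_{1\le s\le r}s^{-d}\,\Var K_s\Big),
\end{equation}
although some limits may then be degenerate.
\end{remark}

\begin{lemma}\label{tail}
Under Assumption~\ref{a2}, the measures $M_r(D)=r^{2d}a_r^{-2}\varrho(D/r)$ satisfy
\[
M_r(U_t)\le Ct^d,\qquad\int_{\|z\|>t}|\K|^2dM_r\le C/t,\qquad r,t\ge1 .
\]
\end{lemma}

\begin{proof}
If $t\le\delta r$, put $s=\delta r/t\in[1,r]$. By \eqref{var},
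\[
s^{2d}\varrho(U_{t/r})\le C\,\Var K_s\le C(s/r)^da_r^2,
\]
which gives the first bound. If $t>\delta r$, then $M_r(\R^d)\le Cr^d\le Ct^d$. The second bound follows from the first by rotation invariance, \eqref{bhi} and summation over dyadic annuli.
\end{proof}

The next lemma says that a diagonal of a random, nearly closed polygon cannot be localized if there is a long edge on each side of it.

\begin{lemma}\label{polygon}
Let $X_1$ and $X_2$ be independent random vectors in $\R^d$. Suppose that each is a finite sum of independent, uniformly directed steps of fixed lengths, and that each has a step of length at least $A\ge100$. Then, for all $z\in\R^d$,
\[
\Pp(\|X_1-z\|\le1)\,\Pp(\|X_2+z\|\le1)\le\frac{C}{\log A}\,\Pp(\|X_1+X_2\|\le4),
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Both vectors are rotation invariant. Put $t=\|z\|$, $p_i=\Pp(\|X_i-z\|\le1)$ and $P_i(y)=\Pp(\|X_i-y\|\le2)$. By symmetry and Fubini's theorem,
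\[
\int P_1(y)P_2(y)\,dy\le|U_2|\,\Pp(\|X_1+X_2\|\le4).
\]
It suffices to bound this integral from below by $cp_1p_2\log A$.

Let $t\ge\sqrt A$. By rotation invariance, $P_i(y)\ge p_i$ whenever $|\|y\|-t|\le1$. So the integral is at least $ct^{d-1}p_1p_2$, which is enough.

Let $t<\sqrt A$. Write $X_1=X'+s\theta$, where $s\ge A$ and $\theta$ is uniform on $S^{d-1}$ and independent of $X'$. Consider the event $E=\{|\|X'-z\|-s|\le1\}$. The part of a sphere inside a unit ball has bounded area, so
\begin{equation}\label{pE}
p_1\le Cs^{1-d}\,\Pp(E).
\end{equation}
On $E$ the number $b=\|X'\|$ satisfies $|b-s|\le t+1$. By the law of cosines, the conditional density of $\|X_1\|$ given $X'$ is
\[
c\,\frac{\rho}{bs}\left(\frac{(\rho^2-(b-s)^2)((b+s)^2-\rho^2)}{4b^2s^2}\right)^{(d-3)/2},\qquad|b-s|<\rho<b+s .
\]
For $2(t+1)\le\rho\le s$ we have $s/2\le b\le3s/2$, and the fraction in parentheses lies between two constant multiples of $\rho^2/s^2$. The density is therefore at least $c\rho^{d-2}s^{1-d}$. Together with \eqref{pE} this gives
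\[
\Pp(|\|X_1\|-\rho|\le1)\ge c\rho^{d-2}p_1,\qquad2\sqrt A+3\le\rho\le A-1 .
\]
The annulus in this formula is covered by $C\rho^{d-1}$ balls of radius $2$ centred on the sphere of radius $\rho$, and these balls have equal probabilities. Hence $P_1(y)\ge cp_1/\rho$ for $\|y\|=\rho$. The same holds for $X_2$. As $d\ge2$,
\[
\int P_1P_2\,dy\ge cp_1p_2\int_{2\sqrt A+3}^{A-1}\rho^{d-3}d\rho\ge cp_1p_2\log A.\qedhere
\]
\end{proof}

For a kernel $f$ of $n$ variables and $S\subset\{1,\dots,n\}$, let $\|f\|_S$ be the norm of the integral operator with kernel $f$, acting from $L_2$ of the variables outside $S$ to $L_2$ of those in $S$. Then $\|f\|_S\le\|f\|_2$. If the variables of $f$ in $S$ are contracted with variables of another kernel $f'$, the result has $L_2$ norm at most $\|f\|_S\|f'\|_2$.

Denote by $f_n$ the $n$th kernel in \eqref{chaos} divided by $a_r$. Under Assumption~\ref{a2}, $\|f_n\|_2\le C$. Call $\lambda$ \emph{high} if $\|\lambda\|>A/r$, and \emph{low} otherwise. Let $f_{n,k}$ be $f_n$ restricted to the set where the first $k$ variables are high and the others are low.

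\begin{lemma}\label{op}
Let Assumption~\ref{a2} hold, and let both $S$ and its complement meet $\{1,\dots,k\}$. Then, for all sufficiently large $A$ and all $r\ge1$,
\[
\|f_{n,k}\|_S^2\le C(\log A)^{-1/(d+1)} .
\]
\end{lemma}

\begin{proof}
Put $X_1=r\sum_{i\in S}\lambda_i$, $X_2=r\sum_{i\notin S}\lambda_i$, $T=(\log A)^{1/(d+1)}$ and $f=f_{n,k}\,\chi(\|X_1+X_2\|\le T)$. By Lemma~\ref{tail}, $\|f_{n,k}-f\|_2^2\le C/T$.

Partition $\R^d$ into cubes $Q$ of diameter $T$ with centres $z_Q$. If $X_1\in Q$ and $f\ne0$, then $\|X_1-z_Q\|\le2T$ and $\|X_2+z_Q\|\le2T$. The balls $-z_Q+U_{2T}$ have bounded overlap. So, for a function $\varphi$ of the variables outside $S$, its image $f\varphi$ satisfies
\[
\|f\varphi\|_2^2\le\sum_Q\|f\chi(X_1\in Q)\|_2^2\,\|\varphi\chi(\|X_2+z_Q\|\le2T)\|_2^2
\le C\sup_Q\|f\chi(X_1\in Q)\|_2^2\,\|\varphi\|_2^2 .
\]
To estimate the supremum, use $|\K|\le|\Delta|$ and fix the lengths $\|\lambda_i\|$ and the discrete variables. Then $c_n$ is constant, the directions are independent and uniform, and each of $X_1,X_2$ has a step longer than $A$. Apply Lemma~\ref{polygon} to $X_1/(2T)$ and $X_2/(2T)$, and integrate over the fixed variables. By \eqref{chaos} and Lemma~\ref{tail},
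\[
\|f\chi(X_1\in Q)\|_2^2\le\frac{CM_r(U_{8T})}{\log(A/(2T))}\le\frac{CT^d}{\log A}=\frac CT.\qedhere
\]
\end{proof}

\begin{lemma}\label{flat}
Let $\nu_n$ be rotation invariant mixtures of surface measures of spheres whose radii are at least $A_n\to\infty$. If $\nu_n\to\nu$ vaguely and $\nu(U_t)=O(t^d)$, then $\nu$ is a hyperplane measure.
\end{lemma}

\begin{proof}
Write the centre of a sphere of radius $s$ as $(h+s)\theta$, with $h\ge-s$ and $\theta\in S^{d-1}$. The sphere passes through $h\theta$ with normal $\theta$, and its distance from the origin is $|h|$. Let $Q_n$ be the image of the mixing measure of $\nu_n$ in the variables $(h,\theta)$. A sphere with $s\ge1$ and $|h|\le t$ has area at least $c$ in $U_{t+1}$. So the $Q_n$ are locally uniformly bounded, and a subsequence converges vaguely to some $Q$.

Let $\varphi$ be continuous and supported in $U_t$. Its integral over the sphere vanishes for $|h|>t$, and converges to $\int\varphi\,dS_{h,\theta}$ as $s\to\infty$, uniformly in $(h,\theta)$. This limit is continuous and compactly supported in $(h,\theta)$. Hence $\nu=\int S_{h,\theta}\,dQ$. It remains to average over rotations and use $S_{-h,\theta}=S_{h,-\theta}$.
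\end{proof}

\section{Main results}\label{s4}

Let $\F_s$ be the $\sigma$-field generated by the part of $\eta$ with frequencies in $U_s$. We measure the distance of a random variable $F$ from conditional normality by
\[
D_t(F\,|\,\F)=\E\left|\E(e^{itF}|\F)-\exp\Big(it\,\E(F|\F)-\tfrac{t^2}{2}\Var(F|\F)\Big)\right| .
\]

\begin{theorem}\label{main}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $t\in\R$,
\[
\lim_{A\to\infty}\ \sup_{r\ge1}\ D_t\big(K_r/a_r\,\big|\,\F_{A/r}\big)=0 .
\]
\end{theorem}

\begin{proof}
The function $s\mapsto e^{-t^2s^2/2}$ is $|t|$-Lipschitz, and the conditional standard deviation obeys the triangle inequality. Hence
\[
|D_t(F|\F)-D_t(F'|\F)|\le3|t|\,\|F-F'\|_2 .
\]
By Lemma~1 of Arcones (1994), a centred function $G'$ of Hermite rank at least $p$ satisfies
\[
|\E\,G'(\eta(x))G'(\eta(0))|\le\min\Big(1,\sum_{i,j}|B_{ij}(\|x\|)|\Big)^p\,\E\,G'(\eta(0))^2 .
\]
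So, under either alternative of Assumption~\ref{a1}, the terms of order greater than $n_0\ge p$ in $K_r/a_r$ have total variance at most $C\sum_{|w|>n_0}g_w^2w!$, uniformly in $r$. It is thus enough to treat $F=\sum_{n\le n_0}I_n(f_n)$ with $n_0$ fixed.

Let $I^-$ and $I^+$ denote multiple integrals with respect to the low and high parts of $W$, which are independent. The conditional law of $\eta$ given the low part of $W$ depends only on the low part of $\eta$, so we may condition on the former. By the symmetry of $f_n$,
\[
F':=F-\E(F|\F_{A/r})=\sum_{k=1}^{n_0}I_k^+(h_k),\qquad h_k=\sum_{n=k}^{n_0}\binom nkI^-_{n-k}(f_{n,k}).
\]

Fix the low part. We use the characteristic function argument of Nualart and Ortiz-Latorre (2008). Put
\[
\Gamma=\sum_{k,l}k\,\langle I_{k-1}^+(h_k),I_{l-1}^+(h_l)\rangle,\qquad V=\sum_kk!\,\|h_k\|_2^2,
\]
so that $V$ is the conditional variance. Gaussian integration by parts shows that $\phi(t)=\E^+e^{itF'}$ satisfies $\phi'(t)=-t\,\E^+(\Gamma e^{itF'})$, where $\E^+$ is the expectation over the high part. Therefore
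\[
|\phi(t)-e^{-t^2V/2}|\le\tfrac{t^2}{2}\,\E^+|\Gamma-V| .
\]
By the product formula (Nourdin and Peccati 2012, Theorem~2.7.10), $\Gamma-V$ is a fixed finite linear combination of multiple integrals of the contractions $h_k\otimes_sh_l$ with $1\le s\le l\le k$ and $s<k$. Summing over these indices,
\[
D_t(F|\F_{A/r})\le Ct^2\sum\big(\E\|h_k\otimes_sh_l\|_2^2\big)^{1/2}.
\]

Now apply the product formula to the integrals $I^-$ in $h_k$ and $h_l$. It bounds $\E\|h_k\otimes_sh_l\|_2^2$ by a constant times a finite sum of squared norms of contractions of $f_{n,k}$ with $f_{n',l}$. Each of these contractions involves exactly $s$ high variables and some low ones. Since $1\le s<k$, both the set $S$ of contracted variables of $f_{n,k}$ and its complement contain a high variable. By Lemma~\ref{op}, each squared norm is at most
\[
\|f_{n,k}\|_S^2\,\|f_{n',l}\|_2^2\le C(\log A)^{-1/(d+1)} .
\]
This bound does not depend on $r$, which completes the proof.
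\end{proof}

\begin{remark}
Both isotropy and $d\ge2$ are needed. Take $G=H_2$ and $\eta(x)=N_1\cos x_1+N_2\sin x_1$, with $N_1,N_2$ independent and standard normal. In any dimension, $K_r/r^d$ tends to $|\Delta|(N_1^2+N_2^2-2)/2$, although $\F_s$ is trivial for $s<1$.
\end{remark}

From now on the components of $\eta$ are independent. Choose $A_r\to\infty$ and write $\eta=\xi^r+\zeta^r$, where $\xi^r$ contains the frequencies in $U_{A_r/r}$. For $v\ne0$ let $Y_v^r$ be a zero-mean Gaussian field with covariance $\prod_j(\E\,\zeta_j^r(x)\zeta_j^r(y))^{v_j}$. Take these fields independent of each other and of $\eta$, and put $Y_0^r=1$. Define
\[
K_r^*=\sum_{u+v\ne0}T_{uv},\qquad
T_{uv}=g_{u+v}\binom{u+v}{u}\sqrt{v!}\int_{\Delta(r)}\wick{\xi^r(x)^u}Y_v^r(x)\,dx .
\]

\begin{theorem}[Reduction principle]\label{red}
Let Assumptions~\ref{a1} and~\ref{a2} hold and the components be independent. If one of $K_r/a_r$ and $K_r^*/a_r$ converges in law along a sequence $r\to\infty$, then the other converges to the same law along that sequence.
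\end{theorem}

\begin{proof}
We have $\prod_jH_{w_j}(\eta_j)=\sum_{u+v=w}\binom wu\wick{(\xi^r)^u}\wick{(\zeta^r)^v}$. The families $\{\wick{(\zeta^r)^v}\}$ and $\{\sqrt{v!}\,Y_v^r\}$ are independent of $\xi^r$ and have the same means and covariances. So the $T_{uv}$ are orthogonal, their series converges in $L_2$, and $K_r$ and $K_r^*$ have the same conditional mean and variance given $\xi^r$. As $K_r^*$ is conditionally normal, the characteristic functions of $K_r/a_r$ and $K_r^*/a_r$ differ by at most $D_t(K_r/a_r|\F_{A_r/r})$. This tends to zero by Theorem~\ref{main}.
\end{proof}

Olenko and Omari (2018) showed that a limit as $r\to\infty$ need not exist. We therefore describe all subsequential limits.

\begin{theorem}\label{laws}
Let Assumptions~\ref{a1} and~\ref{a2} hold and the components be independent. Every sequence $r\to\infty$ has a subsequence along which $K_r/a_r$ converges in law, with convergence of variances, to
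\begin{equation}\label{L}
L=\beta_0N+\sum_{(u,v)}\beta_{uv}\int_\Delta\wick{Z^u(x)}Y_v(x)\,dx .
\end{equation}
The sum runs over some of the pairs with $1\le|u+v|\le p$, $g_{u+v}\ne0$ and $|v|\ne1$, and $Y_0=1$. The standard normal variable $N$ and the Gaussian fields $Z_j$ and $Y_v$, $v\neq0$, are independent. The spectral measure of $Z_j$ is a vague limit of multiples of $\mu_j(\cdot/r)$, and that of $Y_v$, $v\ne0$, is a hyperplane measure.
\end{theorem}

\begin{proof}
\emph{Step 1: the choice of $A_r$.} Let $\mathcal W=\{w:1\le|w|\le p,\ g_w\ne0\}$ and
\[
J_r(A)=\frac{r^{2d}}{a_r^2}\sum_{w\in\mathcal W}\sum_{i=1}^{|w|}\int|\K(r(\lambda_1+\dots+\lambda_{|w|}))|^2\,\chi(\|\lambda_i\|\le A/r)\,d\mu^{\otimes w}.
\]
These functions are non-decreasing in $A$ and uniformly bounded. Pass to a subsequence along which $J_r(A)\to J(A)$ for every integer $A$. Choose integers $A_r\to\infty$ so slowly that $A_r\le\log r$ and $J_r(A_r)\to\sup_AJ(A)$. Then
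\begin{equation}\label{gap}
\lim_{A\to\infty}\lim_r\big(J_r(A_r)-J_r(A)\big)=0 .
\end{equation}
By Theorem~\ref{red}, and since $\Var K_r^*=\Var K_r$, it suffices to study $K_r^*/a_r$.

\emph{Step 2: terms of high order.} Terms with $|u+v|>p$ occur only under the second alternative of Assumption~\ref{a1}. In that case $\mu_j(\{0\})=0$, and for $|w|\ge p$ and all $\lambda$,
\[
r^{2d}\int|\K(r(\lambda+z))|^2\mu^{*w}(dz)\le|\Delta|\,r^d\int|B^w(\|x\|)|\,dx\le Cr^d .
\]
For $|w|>p$ apply this both to $w$ and to the indices $w-e_j$. We obtain
\[
\sum_{u+v=w,\ u\ne0}\Var T_{uv}\le Cr^dg_w^2w!\,\min\Big(1,|w|\max_j\mu_j(U_{A_r/r})\Big).
\]
By dominated convergence the sum of these bounds over $|w|>p$ is $o(r^d)$, so these terms can be discarded. The terms $T_{0v}/a_r$ with $|v|>p$ add up to a normal variable of bounded variance, independent of all terms with $|u+v|\le p$. Along a subsequence it converges to $\beta_0N$.

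\emph{Step 3: the limiting measures.} Let $\tau_j^r$ and $\nu_v^r$ be the spectral measures of $\xi_j^r(r\,\cdot)$ and $Y_v^r(r\,\cdot)$, with $\nu_0^r=\delta_0$. For $u+v\in\mathcal W$ put
\[
\Pi_{uv}^r=r^{2d}a_r^{-2}\,(\tau^r)^{\otimes u}\otimes\nu_v^r .
\]
The variance of $T_{uv}/a_r$ is a fixed multiple of $\int|\K|^2d\Pi_{uv}^r$, where $\K$ is evaluated at $\sum_i\lambda_i+z$. The image of $\Pi_{uv}^r$ under this summation map is at most $CM_r$. By Lemma~\ref{tail}, the measures $\Pi^r_{uv}$ are locally uniformly bounded, and we may assume that they converge vaguely.

Outside the compact set $\{\max_i\|\lambda_i\|\le A,\ \|\sum_i\lambda_i+z\|\le A\}$, the measure $|\K|^2d\Pi_{uv}^r$ has mass at most $J_r(A_r)-J_r(A)+C/A$ once $A_r\ge A$. By \eqref{gap}, these measures are tight. In particular, the pairs with $\Pi_{uv}^r\to0$ are negligible in $L_2$. Call the other pairs \emph{surviving}.

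If product measures have a non-zero vague limit, then each factor, suitably normalized, has a non-zero vague limit. Indeed, take a product of non-negative test functions with positive limiting integral, and vary one of its factors. So, for the factors of surviving pairs, we can fix $b_j(r),b'_v(r)>0$, with $b_0'=1$, such that
\[
\tau_j^r/b_j(r)\to\tau_j\ne0,\qquad\nu_v^r/b'_v(r)\to\nu_v\ne0 .
\]
For any such choice, each surviving pair has a finite non-zero limit
\begin{equation}\label{beta}
\beta_{uv}=g_{u+v}\binom{u+v}{u}\sqrt{v!}\ \lim_r\frac{r^d}{a_r}\sqrt{b(r)^u\,b'_v(r)} .
\end{equation}
Let $Z_j$ and $Y_v$ have the spectral measures $\tau_j$ and $\nu_v$.

No pair with $|v|=1$ survives, because then $\nu_v^r(U_{A_r})=0$. For $v\ne0$, the measure $\nu_v^r$ is a convolution with a rotation invariant factor carried by $\{\|\lambda\|>A_r\}$. It is thus a mixture of surface measures of spheres of radii greater than $A_r$. Restricting the $\lambda_i$ to a fixed large ball and using Lemma~\ref{tail} gives $\nu_v(U_t)=O(t^d)$. By Lemma~\ref{flat}, $\nu_v$ is a hyperplane measure.

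\emph{Step 4: convergence.} We argue as in Dobrushin and Major (1979). Let $0\le\varphi\le1$ be even, continuous, compactly supported and equal to $1$ on a large ball. Multiply each surviving kernel by $\varphi(z)\prod_i\varphi(\lambda_i)$, and replace the integral defining $\K$ by a Riemann sum. By tightness and local boundedness, the resulting $L_2$ errors can be made arbitrarily small, both for all large $r$ and for the limiting measures. What remains is a Wick polynomial in finitely many Gaussian variables. Its coefficients converge by \eqref{beta}, and the covariances of the variables converge by Step~3. This proves joint convergence of the surviving terms, and convergence of their variances.
\end{proof}

The terms of \eqref{L} are orthogonal, and the term $(u,v)$ lies in the Wiener chaos of order $|u|+\chi(v\ne0)$. A product of two new fields never appears. The description of these fields cannot be improved.

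\begin{proposition}\label{sharp}
Every non-zero hyperplane measure occurs as a measure $\nu_v$ in the proof of Theorem~\ref{laws}, already for $m=2$, $G(x)=x_1x_2$ and $v=(1,1)$.
\end{proposition}

\begin{proof}
Let $\nu$ correspond to $\varpi$. Put $\varepsilon_n=(n!)^{-2}$ and $r_n=(n!)^4$. Let $\Phi_n$ be the image of $\varepsilon_n\varpi|_{[0,n]}$ under $h\mapsto(h+1/n)/r_n$, and let $\Phi=\sum_n\Phi_n$. Then $\Phi_k([0,s])\le Ck\varepsilon_k\min(1,r_ks)$ for all $s>0$. Hence, for $t\ge1$,
\[
\Phi_n([0,t/r_n])\le Ct\varepsilon_n,\qquad(\Phi-\Phi_n)([0,t/r_n])\le Ct\varepsilon_n/n,
\]
and $\Phi(\cdot/r_n)/\varepsilon_n\to\varpi$ vaguely.

Let $\mu_1$ be uniform on the unit sphere. Let $\mu_2$ be the rotation invariant probability measure under which the law of $\|\lambda\|-1$ is proportional to $\Phi$. Then $\varrho=\mu_1*\mu_2$ is a mixture of unit spheres whose distances from the origin have that same law. As in Lemma~\ref{flat}, $r_n^{d-1}\varepsilon_n^{-1}\varrho(\cdot/r_n)\to c\nu$. Also,
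\[
\varrho(U_s)\le Cs^{d-1}\Phi([0,s])\le C\varepsilon_nr_ns^d,\qquad s\ge1/r_n .
\]
By \eqref{bhi} and \eqref{var}, $\Var K_s\le C\varepsilon_nr_ns^d$ for $1\le s\le r_n$. So the normalization \eqref{canon} satisfies $a_{r_n}^2\le C\varepsilon_nr_n^{d+1}$. The pair $u=0$, $v=(1,1)$ therefore survives along $r_n$, and we can take $\nu_v=\nu$.
\end{proof}

A finite sum of chaoses whose highest non-zero component has order $n$ satisfies $\Pp(|L|>t)\ge\exp(-Ct^{2/n})$ for large $t$ (Janson 1997, Theorem~6.12). It is therefore not normal if $n\ge2$. This leads to a criterion for the CLT.

\begin{corollary}\label{clt}
Let the components be independent, and let Assumptions~\ref{a1} and~\ref{a2} hold with $a_r^2=\Var K_r$. Then $K_r/a_r$ converges in law to a standard normal variable if and only if
\begin{equation}\label{crit}
r^{2d}\,\mu_j(U_{1/r})\,\mu^{*(w-e_j)}(U_{1/r})=o(\Var K_r),\qquad r\to\infty,
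\end{equation}
for all $w$ and $j$ with $g_w\ne0$, $2\le|w|\le p$ and $w_j\ge1$.
\end{corollary}

\begin{proof}
Put $Q_r(A)=r^{2d}a_r^{-2}\mu_j(U_{A/r})\mu^{*(w-e_j)}(U_{A/r})$. For fixed $0<A'<A$ and large $r$, Assumption~\ref{a2} gives $Q_r(A')\le Q_r(A)\le CQ_{rA'/A}(A')$. So \eqref{crit} is equivalent to $Q_r(A)\to0$ for any one $A>0$, and then this holds for all $A$.

If \eqref{crit} holds, no pair with $u\ne0$ and $|u+v|\ge2$ survives. Every limit \eqref{L} is then normal with variance $1$.

Otherwise $Q_r(\delta)\ge c$ along a sequence, for some $w$ and $j$. Since $|\K|\ge|\Delta|/2$ on $U_{2\delta}$, the total variance of the terms $T_{uv}/a_r$ with $u+v=w$ and $u\ne0$ stays away from zero. So some limit \eqref{L} has a non-zero component of order at least $2$, and is not normal.
\end{proof}

Condition \eqref{crit} is automatic when the spectral measures vanish near the origin, as they do for monochromatic waves.

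\section{Examples and applications}\label{s5}

We return to the two models simulated by Olenko and Omari (2018). Let the components be independent, each being of one of the following types:
\begin{align*}
\text{Cauchy:}\quad&B_{jj}(\rho)=(1+\rho^2)^{-\alpha_j/2},&&\alpha_j>0;\\
\text{Bessel:}\quad&B_{jj}(\rho)=\Gamma(\alpha_j+\tfrac12)\Big(\frac{2}{k_j\rho}\Big)^{\alpha_j-1/2}J_{\alpha_j-1/2}(k_j\rho),&&\alpha_j\ge\tfrac{d-1}2,\ k_j>0 .
\end{align*}
A Cauchy covariance is a scale mixture of Gaussian functions, so its spectral density is radially decreasing. A Bessel spectral measure is uniform on the sphere of radius $k_j$ if $\alpha_j=(d-1)/2$. Otherwise it has the density $c(k_j^2-\|\lambda\|^2)^{\alpha_j-(d+1)/2}$ on the ball of that radius.

In both cases $B_{jj}(\rho)=\rho^{-\alpha_j}(q_j(\rho)+O(1/\rho))$ as $\rho\to\infty$. Here $q_j=1$ for Cauchy components, and
\[
q_j(\rho)=\pi^{-1/2}\,\Gamma(\alpha_j+\tfrac12)\,(2/k_j)^{\alpha_j}\cos(k_j\rho-\pi\alpha_j/2)
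\]
for Bessel components. Let $\ell_w$ be the constant term of the trigonometric polynomial $q^w=\prod_jq_j^{w_j}$. It can be non-zero only if the wave numbers $k_j$, repeated $w_j$ times, sum to zero with suitable signs.

\begin{definition}
Put $\gamma=\min\{\langle\alpha,w\rangle:w\ne0,\ g_w\ell_w\ne0\}$, with $\min\emptyset=\infty$. An index attaining the minimum is called \emph{dominant}.
\end{definition}

In this section we write $w=u+v$, where $u$ is supported on the Cauchy components and $v$ on the Bessel components. Note that $\ell_w=\ell_v$.

\begin{theorem}\label{cb}
For a Cauchy--Bessel vector and any square integrable $G$ with $\gamma<d$, the variables $r^{\gamma/2-d}K_r$ converge in law, as $r\to\infty$, to the non-degenerate variable
\begin{equation}\label{cbl}
\sum_{w\ \mathrm{dominant}}g_w\sqrt{v!\,\ell_w}\int_\Delta\wick{Z^u(x)}Y_v(x)\,dx .
\end{equation}
The variances converge as well. Here $Y_0=1$, and $Z_j$ and $Y_v$, $v\ne0$, are independent generalized Gaussian fields with covariances $\|x\|^{-\alpha_j}$ and $\|x\|^{-\langle\alpha,v\rangle}$.
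\end{theorem}

\begin{proof}
Assumption~\ref{a1} holds with any integer $p>d/\min_j\alpha_j$, and the terms with $|w|>p$ contribute $O(r^d)$ to $\Var K_r$. Any other index contributes $g_w^2w!\,V_w(r)$, where $V_w(r)$ is given by \eqref{var} with $R=B^w$ and $\varrho=\mu^{*w}$. Put $\gamma_w=\langle\alpha,w\rangle$. If $\gamma_w\ge d$, then $V_w(r)=O(r^d\log r)$.

Let $0<\gamma_w<d$. The function $r^{\gamma_w}B^w(r\|x\|)$ is dominated by $C\|x\|^{-\gamma_w}$. By the Riemann--Lebesgue lemma it converges to $\ell_w\|x\|^{-\gamma_w}$ when integrated against any bounded integrable function. Hence
\begin{equation}\label{vw}
r^{\gamma_w-2d}\,V_w(r)\to\ell_w\int_\Delta\int_\Delta\|x-y\|^{-\gamma_w}dx\,dy ,
\end{equation}
and in particular $\ell_w\ge0$. Taking Fourier transforms and using positivity, we also see that $r^{\gamma_w}\mu^{*w}(\cdot/r)$ converges vaguely to the spectral measure of $\ell_w\|x\|^{-\gamma_w}$.

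We claim that $V_w(r)=O(r^d\log r)$ if $\ell_w=0$. In this case $v\ne0$. Suppose first that $|v|\ge2$. Then $\gamma_w\ge d-1$, and for $\rho\ge1$
\[
B^w(\rho)\rho^{d-1}=\rho^{d-1-\gamma_w}q^w(\rho)+O(1/\rho).
\]
The function $q^w$ has a bounded primitive, and $\rho^{d-1-\gamma_w}\psi(\rho/r)$ is non-increasing. The claim follows from \eqref{var} and the second mean value theorem.

Suppose next that $v=e_j$. The measure $\mu_j$ has a bounded density on $U_{k_j/2}$. If $u\ne0$, then $B^u$ is a Cauchy covariance, so $\mu^{*u}$ has a density which is bounded outside $U_{k_j/4}$. In either case $\mu^{*w}$ has a bounded density on $U_{k_j/4}$. Plancherel's identity on this ball and \eqref{bhi} outside it give $V_w(r)=O(r^d)$.

It follows that Assumption~\ref{a2} holds with $a_r=r^{d-\gamma/2}$, and that
\begin{equation}\label{tot}
\frac{\Var K_r}{a_r^2}\to\sum_{w\ \mathrm{dominant}}g_w^2\,w!\,\ell_w\int_\Delta\int_\Delta\|x-y\|^{-\gamma}dx\,dy>0 .
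\end{equation}

Consider any subsequence given by Theorem~\ref{laws}, and let $w=u+v$ be dominant. Since $A_r\le\log r$, the measures $\nu_v^r$ and $\mu^{*v}(\cdot/r)$ differ in total mass by at most $C(A_r/r)^d=o(r^{-\langle\alpha,v\rangle})$. So the pair $(u,v)$ survives, and we may take $b_j(r)=r^{-\alpha_j}$ and $b_v'(r)=\ell_vr^{-\langle\alpha,v\rangle}$ in \eqref{beta}. These pairs give exactly \eqref{cbl}. By the composition formula for Riesz kernels, the variance of \eqref{cbl} equals the limit in \eqref{tot}. By orthogonality, all other terms of \eqref{L} vanish. The limit is thus the same for all subsequences.
\end{proof}

\begin{example}
Consider the Fisher--Snedecor field
\[
F=\frac{(\eta_1^2+\dots+\eta_n^2)/n}{(\eta_{n+1}^2+\dots+\eta_m^2)/(m-n)}
\]
of a Cauchy--Bessel vector with $\alpha_*=\min_j\alpha_j<d/2$. Let $G=\chi(F>a)$, $a>0$. This function is even in every variable. It is also monotone and non-constant in each $\eta_j^2$, so $g_{2e_j}\ne0$. The dominant indices are the $2e_j$ with $\alpha_j=\alpha_*$.

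Hence the centred sojourn measure divided by $r^{d-\alpha_*}$ converges to a sum of independent variables. There is one of Rosenblatt type for each dominant Cauchy component, and a normal one for each dominant Bessel component. For three planar components with covariance $J_0$, the limit is normal under the normalization $r^{3/2}$. This confirms what Case~3 of the simulations of Olenko and Omari (2018) suggested.
\end{example}

\begin{example}
Let $F$ be as above, with Cauchy components of a common exponent $\alpha$. Let $F'$ be an independent Fisher--Snedecor field whose components are Bessel with a common exponent $\alpha'$, where $\alpha+\alpha'<d/2$. Consider the volume of the symmetric difference of their excursion sets above their medians. Here $G=\frac12-2G_1G_2$, where $G_1$ and $G_2$ are the two centred indicators. By Theorem~\ref{cb},
\[
r^{\alpha+\alpha'-d}K_r\ \longrightarrow\ c\int_\Delta\Big(\frac1n\sum_{j\le n}\wick{Z_j^2(x)}-\frac1{m-n}\sum_{j>n}\wick{Z_j^2(x)}\Big)Y(x)\,dx
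\]
in law, where $Y$ has covariance $\|x\|^{-2\alpha'}$. The Hermite rank is four, but the limit lies in the third chaos. It is a normal variance mixture and is not normal.
\end{example}

Finally, let $m=1$, and let $G$ have Hermite rank $\kappa$ and some coefficient $g_{2k}\ne0$, $k\ge1$. The spectral CLT of Maini and Nourdin (2024) derives asymptotic normality, for suitable windows, from the condition
\begin{equation}\label{mn}
\int\|\lambda\|^{-d/\kappa}\mu(d\lambda)<\infty .
\end{equation}
It does not cover odd ranks $\kappa\ge3$. For convex windows we can decide all these cases.

\begin{theorem}\label{odd}
Let $m=1$, let $\kappa\ge3$ be odd, let $g_{2k}\ne0$ for some $k\ge1$, and assume \eqref{mn}. If $(d,\kappa)\ne(2,3)$, then $K_r/\sqrt{\Var K_r}$ is asymptotically standard normal. If $(d,\kappa)=(2,3)$, there are $\eta$ and $G$ satisfying these conditions for which it converges to a non-normal law.
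\end{theorem}

\begin{proof}
The even term gives $\Var K_r\ge cr^d$. The covariance is $B(\rho)=\int j_d(\rho\|\lambda\|)\mu(d\lambda)$, where $j_d$ is the radial Fourier transform of the uniform law on $S^{d-1}$, and $|j_d(t)|\le C(1+t)^{-(d-1)/2}$. By Minkowski's inequality and \eqref{mn}, $B(\|\cdot\|)\in L_p(\R^d)$ whenever $p\ge\kappa$ and $p(d-1)>2d$. Unless $\kappa=3$ and $d\le3$, we can take $p=\kappa$. The Breuer--Major theorem then gives the CLT (see Maini and Nourdin 2024, Theorem~1, for its continuous form).

Let $d=\kappa=3$. Assumption~\ref{a1} holds with $p=4$, and $j_3(t)=t^{-1}\sin t$. A product of three sines is a linear combination of four sines, and $\int_0^T\rho^{-1}\sin(\omega\rho)\,d\rho$ is bounded uniformly in $T$ and $\omega$. As $\psi$ is monotone,
\[
\Big|\int_0^\infty j_3(s_1\rho)j_3(s_2\rho)j_3(s_3\rho)\,\rho^2\psi(\rho/r)\,d\rho\Big|\le\frac{C}{s_1s_2s_3}.
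\]
By \eqref{var} and \eqref{mn}, the third chaos has variance $O(r^3)$. So $\Var K_r$ is of exact order $r^3$, and Corollary~\ref{clt} applies. Condition \eqref{mn} also gives $\mu(U_{1/r})=o(1/r)$ and $|B(\rho)|\le C/\rho$. For $n\ge3$, Parseval's identity yields
\[
\mu^{*(n-1)}(U_{1/r})\le Cr^{-3}\int B(\|x\|)^2e^{-\|x\|^2/r^2}dx\le Cr^{-2}.
\]
Hence \eqref{crit} holds.

Let $d=2$ and $\kappa=3$. Take $G=H_3+H_4$ and $\eta=(\eta_1+\eta_2)/\sqrt2$. Here $\eta_1$ is a Cauchy field with $2/3<\alpha<1$, and $\eta_2$ is an independent field with covariance $J_0$. Since $\mu(U_s)=O(s^\alpha)$, condition \eqref{mn} holds.

Apply Theorem~\ref{cb} to the vector $(\eta_1,\eta_2)$, whose exponents are $\alpha$ and $1/2$. The indices $(2,1)$ and $(0,3)$ have $\ell_w=0$. The index $(3,0)$ and all indices of degree four have $\gamma_w\ge2$. So the only dominant index is $w=(1,2)$, with $\gamma=1+\alpha<2$, $g_w=3\cdot2^{-3/2}$ and $\ell_w=1/\pi$. Thus
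\[
r^{-(3-\alpha)/2}K_r\ \longrightarrow\ \frac{3}{2\sqrt\pi}\int_\Delta Z(x)Y(x)\,dx
\]
in law, with convergence of variances, where $Z$ and $Y$ are independent with covariances $\|x\|^{-\alpha}$ and $\|x\|^{-1}$. The limit is a non-zero element of the second chaos and is not normal.
\end{proof}

\section{Conclusions}

Under Assumptions~\ref{a1} and~\ref{a2}, all asymptotic non-normality of a functional of an isotropic Gaussian vector field in dimension $d\ge2$ comes from frequencies comparable to the inverse size of the window. Cyclic behaviour can still change both the normalization and the limit. For independent components it does so through Gaussian fields with hyperplane spectra, which multiply the classical Hermite terms.

Three problems remain open. The first is an explicit form of the limits for correlated components, where we have proved only Theorem~\ref{main}. The second concerns normalizations that violate Assumption~\ref{a2}, for which the boundary of the window may dominate. The third concerns the other Minkowski functionals. They involve derivatives of the field, so the coefficients $c_n$ depend on directions and the proof of Lemma~\ref{op} does not apply.

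\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arcones MA (1994) Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. Ann Probab 22:2242--2274

Brandolini L, Hofmann S, Iosevich A (2003) Sharp rate of average decay of the Fourier transform of a bounded set. Geom Funct Anal 13:671--680

Breuer P, Major P (1983) Central limit theorems for non-linear functionals of Gaussian fields. J Multivariate Anal 13:425--441

Dobrushin RL, Major P (1979) Non-central limit theorems for non-linear functionals of Gaussian fields. Z Wahrsch Verw Gebiete 50:27--52

Gass L (2025) Spectral criteria for the asymptotics of local functionals of Gaussian fields and their application to nodal volumes and critical points. arXiv:2501.07356

Gass L, Peccati G, Stecconi M (2026) Scars in random waves and the FGF 1/2 universality class. arXiv:2606.07842

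Grotto F (2026) The missing central limit theorems for local functionals of Berry's random wave model. arXiv:2606.06489

Grotto F, Maini L, Todino AP (2024) Fluctuations of polyspectra in spherical and Euclidean random wave models. Electron Commun Probab 29, no.~9

Herry R, Malicet D, Poly G (2024) Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749

Janson S (1997) Gaussian Hilbert Spaces. Cambridge University Press

Leonenko N, Olenko A (2014) Sojourn measures of Student and Fisher--Snedecor random fields. Bernoulli 20:1454--1483

Maini L, Nourdin I (2024) Spectral central limit theorem for additive functionals of isotropic and stationary Gaussian fields. Ann Probab 52:737--763

Major P (2019) Non-central limit theorem for non-linear functionals of vector valued Gaussian stationary random fields. arXiv:1901.04086

Marinucci D, Peccati G (2008) High-frequency asymptotics for subordinated stationary fields on an Abelian compact group. Stochastic Process Appl 118:585--613

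Nourdin I, Peccati G (2012) Normal Approximations with Malliavin Calculus. Cambridge University Press

Nualart D, Ortiz-Latorre S (2008) Central limit theorems for multiple stochastic integrals and Malliavin calculus. Stochastic Process Appl 118:614--628

Olenko A (2013) Limit theorems for weighted functionals of cyclical long-range dependent random fields. arXiv:1307.2419

Olenko A, Omari D (2018) Reduction principle for functionals of vector random fields. arXiv:1803.11271

Olenko A, Omari D (2020) Reduction principle for functionals of strong-weak dependent vector random fields. arXiv:2005.00188

Taqqu MS (1975) Weak convergence to fractional Brownian motion and to the Rosenblatt process. Z Wahrsch Verw Gebiete 31:287--302

Taqqu MS (1979) Convergence of integrated processes of arbitrary Hermite rank. Z Wahrsch Verw Gebiete 50:53--83

\endgroup
\end{document}
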